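# When Exploration Pays: The Price of Greed in KL-Regularized Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask by how much any algorithm can outperform greedy sampling in KL-regularized contextual bandits. Earlier work compares greedy and optimistic algorithms through their regret upper bounds. We compare the regrets themselves. For binary rewards and KL weight $1/\eta$, let $\rho(\eta)$ be the worst ratio, over all reward classes, priors and horizons, of the Bayesian regret of posterior-mean greedy sampling to the optimal Bayesian regret. We prove
$$\rho(\eta)-1=\Theta\Big(\frac{\sinh\eta}{\eta}-1\Big)\qquad\text{uniformly in }\eta>0 .$$
The largest possible gain from exploration is therefore a factor $1+\Theta(\eta^2)$ under strong regularization and $\Theta(e^\eta/\eta)$ under weak regularization. No complexity measure or horizon enters. It follows that every algorithm is matched by some greedy sampler, within a factor of this order, on all instances of a finite family at once. Under preference feedback with an uncharged second action, the gain from exploration is unbounded however strong the regularization is.

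## 1 Introduction

Bandit learning and reinforcement learning from human feedback (RLHF) often penalize the KL divergence from a reference policy. The optimal policy is then a Gibbs distribution that gives every action positive probability. A learner that plugs in its current reward estimate therefore keeps collecting data on all actions.

Zhao et al. (2025) proved logarithmic regret in this setting for an optimistic algorithm, `K-UCB`. Wu et al. (2025) did so for greedy sampling under preference feedback (PF). Both bounds involve the eluder dimension. Wang, Hong and Wang (2026) removed it. Under reward feedback (RF) with $N$ candidate rewards, their least-squares greedy sampler `RF-GS` has regret $O(\eta e^{2\eta}\log T\log(NT/\delta))$ with probability $1-\delta$. They describe a trade-off in which greedy sampling has the better guarantee for small $\eta$ and optimism has the better guarantee for large $\eta$.

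That trade-off compares two upper bounds, and on a given class both may be far from optimal. Even for small $\eta$, a class might contain an informative action that lets a well-designed algorithm beat both methods by a factor growing with $N$ or $T$. We therefore ask:

> *At a given regularization strength, by what factor can the best exploration strategy improve on greedy sampling?*

We call this factor the *price of greed*. To separate exploration from estimation, we let the greedy sampler use the posterior mean, and we let its competitor know the prior and the horizon. Our contributions are as follows.

- **A lower bound for every algorithm on every class.** With binary rewards, no algorithm improves on the Bayesian regret of greedy sampling by more than a factor $1+O(\sinh(\eta)/\eta-1)$. We also prove an instance-wise version.
- **Matching examples.** Two constructions show that this order is attained for every $\eta$. A third shows that no choice of bounded estimator avoids the exponential growth.
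- **A separation between RF and PF.** For every $\eta\le1$, there is a two-action preference problem on which greedy sampling has regret $\Omega(\eta\sqrt T)$ with any estimator. The UCB rules of Wang, Hong and Wang (2026) have regret $O(\eta)$ on it.

Section 2 discusses earlier work and Section 3 sets up the models. Sections 4 and 5 treat RF and PF. Complete proofs are in the Appendix.

## 2 Related Work

**Bayesian and Contextual Bandits.** Guha and Munagala (2014) studied multiplicative comparisons with the Bayes-optimal policy. Sellke and Valiant (2026) proved that Thompson sampling makes at most twice the optimal expected number of mistakes when the arms are independent. Theirs is the closest guarantee in form to ours, but it concerns a different algorithm and loss, and we allow arbitrary dependence across actions and contexts. Singhvi et al. (2026) find the leading-order optimal Bayesian regret in a high-dimensional Gaussian model.

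We borrow several ideas. Charging regret to mutual information is due to Russo and Van Roy (2016), and our probe actions adapt the revealing actions of Russo and Van Roy (2018). Our simulation argument was suggested by the experts of Ben-David et al. (2009), which run an online learner on guessed feedback. Corollary 1 is a complete-class statement in the spirit of Wald (1950).

**KL-Regularized Bandits and RL.** Further analyses of greedy sampling cover bilinear preferences (Lee et al., 2026) and temperature-zero regret (Kang, 2026). Pedramfar and Ravanbakhsh (2026) study optimism and posterior sampling through an eluder coefficient. Ji et al. (2026) and Wang and Zhang (2026) prove minimax lower bounds for unstructured multi-armed bandits. Xie et al. (2024, Proposition 2.1) show that passive exploration can fail when the reference policy has poor coverage, so the qualitative weakness of greedy sampling at large $\eta$ is known. We know of no earlier result showing that its ratio to the optimal regret is bounded uniformly over classes and priors, for any $\eta>0$.

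## 3 Preliminaries

### 3.1 Notation

Logarithms are natural and $[n]=\{1,\dots,n\}$. We write $H$ for entropy and $I$ for mutual information. We write $h(v)$ for the entropy of $\mathrm{Ber}(v)$ and $\mathrm{kl}(v,u)$ for $\mathrm{KL}(\mathrm{Ber}(v)\|\mathrm{Ber}(u))$. Let $\phi(z)=e^z-1-z$. Constants in $O$, $\Omega$ and $\Theta$ are universal.

### 3.2 KL-Regularized Contextual Bandits with Reward Feedback

A *problem* consists of a context set $\mathcal X$, an action set $\mathcal A$, a full-support reference policy $\pi_{\rm ref}$, and a family $\mathcal M$ of instances. Each $\theta\in\mathcal M$ specifies a reward function $R_\theta:\mathcal X\times\mathcal A\to[0,1]$ and a context distribution $d_\theta$. All three sets are finite, but their sizes are unrestricted.

In round $t$, the learner chooses a policy $\pi_t$ from the history $\mathcal H_{t-1}=(x_i,a_i,r_i)_{i<t}$ and possibly a private random seed. It then receives a fresh context $x_t\sim d_\theta$, draws $a_t\sim\pi_t(\cdot\mid x_t)$, and observes $r_t$.

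**Assumption 1 (Binary Rewards).** Given $\theta$, the past, and $(x_t,a_t)$, the reward has law $\mathrm{Ber}(R_\theta(x_t,a_t))$.

**Learning objective.** Fix a context $x$, a score vector $f\in\mathbb R^{\mathcal A}$ and a distribution $\mu$ on $\mathcal A$. Define
$$V_f(\mu,x)=\mathbb E_{a\sim\mu}f(a)-\eta^{-1}\mathrm{KL}(\mu\|\pi_{\rm ref}(\cdot\mid x)),\qquad \pi_f(a\mid x)=\frac{\pi_{\rm ref}(a\mid x)e^{\eta f(a)}}{Z_f(x)},$$
where $Z_f(x)$ normalizes the Gibbs policy $\pi_f$. Substitution gives the standard identity
$$V_f(\mu,x)=\eta^{-1}\log Z_f(x)-\eta^{-1}\mathrm{KL}(\mu\|\pi_f(\cdot\mid x)).\tag{1}$$
For $f=R_\theta(x,\cdot)$ we write $V_\theta$, $Z_\theta$ and $\pi_\theta$. The loss of $\mu$ at $x$ is
$$\ell_\theta(\mu,x)=\eta^{-1}\log Z_\theta(x)-V_\theta(\mu,x)=\eta^{-1}\mathrm{KL}(\mu\|\pi_\theta(\cdot\mid x)).\tag{2}$$
The expected regret of an algorithm $\mathsf A$, and its Bayesian regret under a prior $w$ on $\mathcal M$, are
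$$\operatorname{Reg}_\theta(\mathsf A,T)=\mathbb E_\theta\sum_{t=1}^T\ell_\theta(\pi_t(\cdot\mid x_t),x_t),\qquad \operatorname{BR}_w(\mathsf A,T)=\mathbb E_{\theta\sim w}\operatorname{Reg}_\theta(\mathsf A,T).$$
The first quantity is the expectation of the regret used by Wang, Hong and Wang (2026).

### 3.3 KL-Regularized Contextual Bandits with Preference Feedback

Under PF, the learner draws $a_t^1\sim\pi_t(\cdot\mid x_t)$ and picks a second action $a_t^2$. It observes a bit with mean $P_\theta(x_t,a_t^1,a_t^2)$, where $P_\theta(x,a,b)+P_\theta(x,b,a)=1$. Only $\pi_t$ is charged regret.

**General preference (GP) model.** Extend $P_\theta$ bilinearly to distributions. The loss of $\mu$ at $x$ is
$$\tfrac12-\min_{\mu'}\Big\{P_\theta(x,\mu,\mu')-\eta^{-1}\mathrm{KL}(\mu\|\pi_{\rm ref}(\cdot\mid x))+\eta^{-1}\mathrm{KL}(\mu'\|\pi_{\rm ref}(\cdot\mid x))\Big\}.$$

**Bradley–Terry (BT) model.** Here $P_\theta(x,a,b)=\sigma(R_\theta(x,a)-R_\theta(x,b))$, with $\sigma$ the logistic function. The loss is (2).

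## 4 The Price of Greed with Reward Feedback

> **Algorithm 1: `PM-GS`$(w)$ (Posterior-Mean Greedy Sampling)**
>
> **Input:** prior $w$, parameter $\eta$, reference policy $\pi_{\rm ref}$. For $t=1,2,\dots$:
> 1. Observe $x_t$.
> 2. Compute $u_t(a)=\mathbb E[R_\theta(x_t,a)\mid\mathcal H_{t-1},x_t]$ for each $a$, where $\theta\sim w$.
> 3. Draw $a_t\sim\pi_{u_t}(\cdot\mid x_t)$ and observe $r_t$.

**`PM-GS` Algorithm.** The sampling rule is that of `RF-GS`, with the posterior mean in place of least squares. By (1), it minimizes the expected loss of the current round and puts no value on information. It does not use $T$. We abbreviate it as $\mathsf G_w$.

**Definition 1 (Price of Greed).** Let $\rho(\eta)$ be the least $L$ such that
$$\operatorname{BR}_w(\mathsf G_w,T)\le L\cdot\operatorname{BR}_w(\mathsf A,T)$$
for all problems satisfying Assumption 1, all priors $w$, all horizons $T$ and all algorithms $\mathsf A$.

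**Theorem 1 (Order of the Price of Greed).** *For every $\eta>0$,*
$$\frac{\cosh(\eta/2)-1}{\log\cosh(\eta/2)}\le\rho(\eta)\le1+2(e^\eta-1-\eta).\tag{3}$$
*For $\eta\ge256$,*
$$\frac{e^\eta}{2800\,\eta}\le\rho(\eta)\le\frac{24\,e^\eta}{\eta}.\tag{4}$$
*Consequently $\rho(\eta)-1=\Theta(\sinh(\eta)/\eta-1)$ on $(0,\infty)$.*

As $\eta\to0$, the two sides of (3) are $1+\eta^2/16+O(\eta^4)$ and $1+\eta^2+O(\eta^3)$. The upper bounds are the case $M=1$ of a comparison with the best of several algorithms. Throughout, $(L,\kappa)$ denotes either of the pairs
$$\big(1+2\phi(\eta),\ 2\phi(\eta)\big)\quad(\eta>0),\qquad\qquad\Big(\frac{24e^\eta}{\eta},\ \frac{24e^\eta}{\log\eta}\Big)\quad(\eta\ge256).\tag{5}$$

**Theorem 2 (Comparison with Arbitrary Algorithms).** *Under Assumption 1, for every problem, prior $w$, horizon $T$ and algorithms $\mathsf A_1,\dots,\mathsf A_M$,*
$$\operatorname{BR}_w(\mathsf G_w,T)\le L\,\mathbb E_{\theta\sim w}\min_{j\in[M]}\operatorname{Reg}_\theta(\mathsf A_j,T)+\frac\kappa\eta\log M.$$

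The competitors need not play Gibbs policies. They may use actions that greedy sampling essentially never tries, so no likelihood-ratio bound relates their data to greedy data.

**Proof Sketch of Theorem 2.** Take $M=1$.

**Step 1: A slowed shadow run.** In the analysis only, we run the competitor on a random $1/L$ fraction of the rounds. Its action is coupled to agree with the greedy action as often as possible. When they agree, it reuses the greedy reward. Otherwise it receives an extra reward bit that the greedy sampler does not see.

**Step 2: Information balance.** An observer of both runs may predict rewards better than the greedy sampler. Whenever their predictions differ on the greedy action, the greedy sampler learns part of what the observer knows. Their cumulative disagreement is therefore at most the entropy of the extra bits.

**Step 3: Paying for the extra bits.** An extra bit is needed only when the competitor gives an action more than $L$ times its greedy probability. Then either the competitor departs from the observer's Gibbs policy and incurs regret, or the observer's predictions differ from the greedy ones. For the constants in (5), a one-round inequality shows that these two effects pay for the bit.

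**Instance-Wise Guarantee.** A fixed-point argument removes the average over $\theta$.

**Corollary 1 (Greedy Samplers Are Approximately Complete).** *Under Assumption 1, fix a problem, a horizon $T$, algorithms $\mathsf A_1,\dots,\mathsf A_M$ and $\varepsilon>0$. There is a prior $w$ such that, for all $\theta\in\mathcal M$,*
$$\operatorname{Reg}_\theta(\mathsf G_w,T)\le L\min_{j\in[M]}\operatorname{Reg}_\theta(\mathsf A_j,T)+\frac\kappa\eta\log M+\varepsilon.$$

With $M=2$, one greedy sampler competes with the better of `RF-GS` and `K-UCB` on each instance. With $M=1$, greedy sampling comes within a factor $L$ of the minimax regret of every finite family, up to $\varepsilon$.

The minimax statement also holds when the worst case ranges over all $[0,1]$-valued reward laws. Replacing $r_t$ by a $\mathrm{Ber}(r_t)$ draw, as in Agrawal and Goyal (2012), reduces every such law to the Bernoulli one.

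A better prior or estimator cannot remove the exponential factor.

**Theorem 3 (Lower Bound for Every Bounded Score).** *For $\eta\ge256$, there are a problem satisfying Assumption 1 and a horizon with the following properties. Some algorithm has regret at most $8\eta$ on every instance. Every algorithm whose policies satisfy $\pi_t\le e^{2\eta}\pi_{\rm ref}$ has regret $\Omega(e^\eta/\eta)$ on some instance.*

This covers all Gibbs policies with scores in $[0,2]$, including those of `RF-GS`, `K-UCB` and `PM-GS`.

**Trade-offs Between Greedy Sampling and Exploration.** By Theorem 1, $\eta$ alone limits the value of exploration. At $\eta=0.1$, no algorithm lowers the Bayesian regret of `PM-GS` by more than $1.1\%$, whatever the eluder dimension. For large $\eta$, the gain can reach order $e^\eta/\eta$. Theorem 3 shows that `K-UCB` can also miss an exponential gain.

Some limit on the information in one reward is necessary. Appendix C.7 shows that the price is at most $1+2\phi(\eta)\log_2m$ for $m$-valued rewards, and infinite for unrestricted rewards.

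## 5 The Price of Greed with Preference Feedback

**`ORLHF-GS` and Its UCB Variants.** The algorithm `ORLHF-GS` (Wu et al., 2025) fits a maximum-likelihood model. It takes $\pi_t$ to be that model's regularized Nash policy (GP) or Gibbs policy (BT), and draws $a_t^2\sim\pi_{\rm ref}$. Call an algorithm *passive* if $\pi_t\le e^\eta\pi_{\rm ref}$ and $a_t^2\sim\pi_{\rm ref}(\cdot\mid x_t)$. Then `ORLHF-GS` is passive with any $[0,1]$-valued estimator.

The algorithms `GP-UCB` and `BT-UCB` (Wang, Hong and Wang, 2026) change only the second action. They choose it to maximize $\min\{1,U_t^2(x_t,a_t^1,a^2)\}$, where
$$U_t(x,a^1,a^2)=\sup_{g,g'}\frac{|(g-g')(x,a^1,a^2)|}{\sqrt{\lambda+\sum_{i<t}(g-g')^2(x_i,a_i^1,a_i^2)}},\qquad\lambda>0.$$
Here $g,g'$ range over the candidate preference functions (GP) or reward differences (BT).

**Theorem 4 (Unbounded Price under Preference Feedback).** *Let $0<\eta\le1$, $n\ge2$ and $T=n^2$. In each of the GP and BT models, there is a two-action problem such that:*

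1. *every passive algorithm has Bayesian regret $\Omega(\eta\sqrt T)$ under the uniform prior;*
2. *`GP-UCB`, respectively `BT-UCB`, has expected regret at most $70\eta$ on every instance.*

The class has $2^n$ members, so this is consistent with the known upper bounds. It shows that the two feedback models have different trade-offs even though those bounds look alike. Under RF, strong regularization makes any departure from the greedy policy expensive. Under PF, it puts no cost on the second action.

## 6 Conclusion

For binary rewards, we determined the largest possible advantage of exploration over posterior-mean greedy sampling, up to universal constants in $\rho(\eta)-1$. No such bound exists for preference feedback with a free second action.

Our upper bounds are in expectation and are not claimed for least squares. The prior in Corollary 1 is nonconstructive and may depend on $T$. For large $\eta$, the best factor in that corollary lies between $\Omega(e^\eta/\eta^2)$ and $O(e^\eta/\eta)$, and we leave its exact order open.

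# Appendix

## A Notations

| Notation | Description |
|---|---|
| $\mathcal H_t$, $\mathcal E_t$ | Greedy history; joint history of the greedy and shadow runs |
| $u_t$, $v_t$ | Posterior mean rewards at $x_t$ given these two histories |
| $p_t$, $q_t$ | Gibbs distributions of $u_t$ and $v_t$ at $x_t$ |
| $\nu_t$ | Action distribution of the shadow competitor at $x_t$ |
| $b_t$, $r'_t$ | Shadow action and reward |
| $(L,\kappa)$ | Either pair in (5) |

## B Useful Properties of Gibbs Policies and Divergences

We use the following standard facts.

- **Bounded scores.** If $f\in[0,1]^{\mathcal A}$, then $1\le Z_f\le e^\eta$ and $e^{-\eta}\le\pi_f(a)/\pi_{\rm ref}(a)\le e^{\eta f(a)}$.
- **Variational inequality.** As in (1), $\mathbb E_\nu g-\mathrm{KL}(\nu\|q)\le\log\mathbb E_qe^g$. A special case is $cv+h(v)\le\log(1+e^c)$.
- **Pinsker's inequality.** $\mathrm{KL}(\mu\|\nu)\ge2(\mathbb E_\mu g-\mathbb E_\nu g)^2$ for every $[0,1]$-valued $g$.
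- **Maximal coupling.** Two distributions $\mu,\nu$ on a finite set have a coupling $(X,Y)$ with $\Pr(X=Y=a)=\min\{\mu(a),\nu(a)\}$ for every $a$.

## C Proofs for Section 4

### C.1 Proof of Theorem 2

Let $S=S(\theta)\in[M]$ minimize $\operatorname{Reg}_\theta(\mathsf A_j,T)$ over $j$. It suffices to prove, for every function $S$ of $\theta$,
$$\operatorname{BR}_w(\mathsf G_w,T)\le L\,\mathbb E\operatorname{Reg}_\theta(\mathsf A_S,T)+\frac\kappa\eta H(S).\tag{6}$$
With $S$ fixed, (6) can be averaged over the competitors' seeds. We may therefore assume that their policies are deterministic functions of their histories.

**The coupled process.** Draw $\theta\sim w$ and start $\mathsf A_S$ with an empty *shadow history*. Let $\bot$ be a symbol outside $\mathcal A$. Round $t$ has four steps.

1. Draw $x_t\sim d_\theta$. Let $p_t=\pi_{u_t}(\cdot\mid x_t)$ be the greedy distribution computed from $(\mathcal H_{t-1},x_t)$. Let $\nu_t$ be the distribution that $\mathsf A_S$ uses at $x_t$ given the shadow history.
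2. With fresh randomness, draw $(a_t,b_t)$ from a maximal coupling of $p_t$ and $\nu_t/L+(1-1/L)\delta_\bot$.
3. Draw $r_t\sim\mathrm{Ber}(R_\theta(x_t,a_t))$. Set $r'_t=0$ if $b_t=\bot$, and $r'_t=r_t$ if $b_t=a_t$. Otherwise draw a fresh $r'_t\sim\mathrm{Ber}(R_\theta(x_t,b_t))$.
4. Append $(x_t,a_t,r_t)$ to the greedy history. If $b_t\ne\bot$, append $(x_t,b_t,r'_t)$ to the shadow history.

The pair $(\theta,\mathcal H_T)$ has the law of an ordinary run of $\mathsf G_w$. Define
$$\mathcal E_t=\big(S,(x_i,a_i,b_i,r_i,r'_i)_{i\le t}\big),\qquad v_t(a)=\mathbb E[R_\theta(x_t,a)\mid\mathcal E_{t-1},x_t],\qquad q_t=\pi_{v_t}(\cdot\mid x_t),$$
$$D_t=\sum_ap_t(a)\,\mathrm{kl}(v_t(a),u_t(a)),\qquad W_t=\sum_a\Big(\frac{\nu_t(a)}L-p_t(a)\Big)_+h(v_t(a)).$$
Thus $D_t$ measures the disagreement between the two predictions, and $W_t$ is the expected entropy of the extra bit. The proof rests on three lemmas, one for each step of the sketch.

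**Lemma 1 (Regret of the Shadow Run).** $\ \mathbb E\sum_{t\le T}\ell_\theta(\nu_t,x_t)\le L\,\mathbb E\operatorname{Reg}_\theta(\mathsf A_S,T)$.

**Lemma 2 (Information Balance).** $\ \mathbb E\sum_{t\le T}(D_t-W_t)\le H(S)$.

**Lemma 3 (One-Round Comparison).** $\ \mathrm{KL}(p_t\|q_t)-\mathrm{KL}(\nu_t\|q_t)\le\kappa(D_t-W_t)$.

*Proof of Theorem 2.* Both $p_t$ and $\nu_t$ are determined by $(\mathcal E_{t-1},x_t)$, and $V_f$ is affine in $f$. By (1) and (2),
$$\mathbb E\big[\ell_\theta(p_t,x_t)-\ell_\theta(\nu_t,x_t)\mid\mathcal E_{t-1},x_t\big]=V_{v_t}(\nu_t,x_t)-V_{v_t}(p_t,x_t)=\frac{\mathrm{KL}(p_t\|q_t)-\mathrm{KL}(\nu_t\|q_t)}{\eta}.$$
Take expectations and sum over $t$. By Lemmas 3 and 2, the sum is at most $\kappa H(S)/\eta$. Lemma 1 then gives (6). ∎

### C.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $B_t=\mathbf 1\{b_t\ne\bot\}$. Given $(\theta,\mathcal E_{t-1},x_t)$, it has law $\mathrm{Ber}(1/L)$. Hence
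$$\mathbb E\,\ell_\theta(\nu_t,x_t)=L\,\mathbb E[B_t\,\ell_\theta(\nu_t,x_t)].$$
Given $(\theta,\mathcal E_{t-1})$ and $B_t=1$, we have $x_t\sim d_\theta$, then $b_t\sim\nu_t$, then $r'_t\sim\mathrm{Ber}(R_\theta(x_t,b_t))$. This is one ordinary step of $\mathsf A_S$, and its law depends only on $\theta$ and the shadow history.

So, given $\theta$ and $B_1,\dots,B_T$, the shadow history is distributed as the first $\sum_tB_t\le T$ rounds of $\mathsf A_S$. Losses are nonnegative, so $\mathbb E\sum_tB_t\ell_\theta(\nu_t,x_t)\le\mathbb E\operatorname{Reg}_\theta(\mathsf A_S,T)$. ∎

*Proof of Lemma 2.* The construction gives two conditional independences.

- Given $(\mathcal H_{t-1},x_t)$, the action $a_t$ is independent of $(\theta,\mathcal E_{t-1})$.
- Given $(\mathcal E_{t-1},x_t)$, the pair $(a_t,b_t)$ is independent of $\theta$.

Actions therefore contribute nothing in the chain rule for mutual information. With $c_t=H(x_t\mid\theta)+\mathbb E\,h(R_\theta(x_t,a_t))$, that rule gives
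$$I(\theta;\mathcal H_T)=\sum_t\big[H(x_t\mid\mathcal H_{t-1})+\mathbb E\,h(u_t(a_t))-c_t\big],$$
$$I(\theta;\mathcal E_T)=H(S)+\sum_t\big[H(x_t\mid\mathcal E_{t-1})+\mathbb E\,h(v_t(a_t))-c_t+\iota_t\big],$$
where $\iota_t=I(\theta;r'_t\mid\mathcal E_{t-1},x_t,a_t,b_t,r_t)$.

Since $\mathcal H_t$ is a function of $\mathcal E_t$, we have $I(\theta;\mathcal H_T)\le I(\theta;\mathcal E_T)$ and $H(x_t\mid\mathcal E_{t-1})\le H(x_t\mid\mathcal H_{t-1})$. Therefore
$$\sum_t\mathbb E\big[h(u_t(a_t))-h(v_t(a_t))\big]\le H(S)+\sum_t\iota_t.\tag{7}$$

For the left side, the first independence gives $\mathbb E[v_t(a_t)\mid\mathcal H_{t-1},x_t,a_t]=u_t(a_t)$. Also, $\mathrm{kl}(v,u)+h(v)=-v\log u-(1-v)\log(1-u)$ is affine in $v$ and equals $h(u)$ at $v=u$. So the $t$-th summand equals $\mathbb E\,\mathrm{kl}(v_t(a_t),u_t(a_t))=\mathbb ED_t$. This is finite, because $u_t(a)\in\{0,1\}$ forces $v_t(a)=u_t(a)$ almost surely.

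For the right side, $\iota_t\le H(r'_t\mid\mathcal E_{t-1},x_t,a_t,b_t,r_t)$. If $b_t\in\{\bot,a_t\}$, the conditioning variables determine $r'_t$. Otherwise, dropping $r_t$ from the conditioning bounds the entropy by $h(v_t(b_t))$. Maximality of the coupling gives
$$\Pr(b_t=a,\ a_t\ne a\mid\mathcal E_{t-1},x_t)=\big(\nu_t(a)/L-p_t(a)\big)_+ .$$
Hence $\iota_t\le\mathbb EW_t$, and (7) proves the lemma. ∎

### C.3 Proof of Lemma 3

*Proof.* Drop the index $t$. Put $z(a)=\eta(v(a)-u(a))$ and $f(a)=h(v(a))\,\mathbf 1\{\nu(a)>Lp(a)\}$. Then
$$W=\mathbb E_\nu f/L-\mathbb E_pf,\qquad q=\frac{p\,e^z}{\mathbb E_pe^z},\qquad\mathrm{KL}(p\|q)=\log\mathbb E_pe^z-\mathbb E_pz.$$
The variational inequality gives
$$\frac\kappa L\mathbb E_\nu f-\mathrm{KL}(\nu\|q)\le\log\mathbb E_qe^{\kappa f/L}=\log\mathbb E_pe^{z+\kappa f/L}-\log\mathbb E_pe^z.$$
Add $\mathrm{KL}(p\|q)$ to both sides, so that the normalizers cancel. Using $\log s\le s-1$ and then Lemma 4 of Appendix E,
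$$\mathrm{KL}(p\|q)-\mathrm{KL}(\nu\|q)+\frac\kappa L\mathbb E_\nu f\le\mathbb E_p\big[e^{z+\kappa f/L}-1-z\big]\le\kappa\,\mathbb E_pf+\kappa D.$$
Rearranging proves the claim. ∎

### C.4 Proof of Theorem 1

The upper bounds follow from Theorem 2 with $M=1$. We give one construction for each lower bound.

**Lower bound in (3).** Take one context and actions $\{0,1\}$, with $\pi_{\rm ref}(1)=\xi$. Let $\theta$ be uniform on $\{0,1\}$, with $R_\theta(0)=0$ and $R_\theta(1)=\theta$. One play of action 1 reveals $\theta$.

Consider the algorithm that chooses action 1 with probability $\alpha\xi$ until it is first played, and uses $\pi_\theta$ afterwards. The waiting time is independent of $\theta$ and has mean $1/(\alpha\xi)$. As $T\to\infty$, the Bayesian regret therefore tends to
$$\frac{\mathbb E\,\mathrm{kl}(\alpha\xi,\pi_\theta(1))}{\eta\,\alpha\xi}.$$
As $\xi\to0$, we have $\pi_\theta(1)/\xi\to e^{\eta\theta}$. Also $\mathrm{kl}(\alpha\xi,\beta\xi)/\xi\to\alpha\log(\alpha/\beta)-\alpha+\beta$, locally uniformly in $\alpha,\beta>0$. With $C=\cosh(\eta/2)$, the regret thus tends to
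$$\eta^{-1}\Big(\log\alpha-\frac\eta2-1+\frac{Ce^{\eta/2}}\alpha\Big).$$
`PM-GS` is an algorithm of this form with $\alpha\to e^{\eta/2}$, which gives $(C-1)/\eta$. The choice $\alpha=Ce^{\eta/2}$ gives $(\log C)/\eta$. Hence $\rho(\eta)\ge(C-1)/\log C$.

**Lower bound in (4).** Each context will hide one good target, and finding it will cost the greedy sampler order $e^\eta/\eta$. The competitor will find it at constant cost, using probes that almost always pay 1 and whose rare zeros identify the target. A hidden key keeps the greedy sampler away from these probes.

*Construction.* Let $k=\lceil\sqrt{2\eta}\rceil\ge23$, $K=k^2$ and $T=\lfloor Ke^\eta/22\rfloor$. Contexts are uniform on $[K]$. An instance consists of a key $c^\star\in[K]$ and a pair $y_x=(y_x(1),y_x(2))\in[k]^2$ for each context $x$. Under the prior, these are independent and uniform. The actions are as follows.

| Action | Reference mass | Reward at $x$ |
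|---|---|---|
| target $j\in[k]^2$ | $e^{-\eta}$ | $\mathbf 1\{j=y_x\}$ |
| probe $(c,i,m)\in[K]\times\{1,2\}\times\{0,\dots,k\}$ | $e^{-\eta}k^{-6}$ | $\mathbf 1\{c=c^\star,\ y_x(i)\ne m\}$ |
| null | the remainder | $0$ |

There are at most $4k^3$ probes, so the non-null mass is at most $(K+1)e^{-\eta}<1$. At each context, one target and $2k$ probes pay 1. Hence
$$Z_\theta(x)=1+(1-e^{-\eta})(1+2k^{-5})\le3,\qquad\pi_\theta(y_x\mid x)\ge1/3.$$

*The competitor.* By (2), playing a probe $a$ deterministically costs at most $\beta+1-R_\theta(x,a)$, where $\beta=\eta^{-1}\log(3k^6)$.

In the first $K$ rounds, the competitor plays $(c,1,0)$ for $c=1,\dots,K$. This reveals $c^\star$ and costs at most $K(1+\beta)$.

On its next $2k$ visits to each context $x$, it plays the probes $(c^\star,i,m)$ with $i\in\{1,2\}$ and $m\in[k]$. Exactly two of them pay 0, and these reveal $y_x$. The cost is at most $2+2k\beta$. From then on it knows $R_\theta(x,\cdot)$ and has no loss at $x$.

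Since $\eta\ge(k-1)^2/2$ and $k\ge23$,
$$(2k+1)\beta\le\frac{2(2k+1)\log(3k^6)}{(k-1)^2}\le4.$$
The competitor's total regret is therefore at most $K(3+(2k+1)\beta)\le7K$.

*The greedy sampler.* Fix $x$. Let $\tau_x$ be the first round in which one of the following occurs:

1. a probe is played at any context;
2. $y_x$ is played at $x$;
3. the number of target plays at $x$ reaches at least $K/2$.

At the start of any round $t\le\tau_x$, the posterior of $c^\star$ is uniform. The posterior of $y_x$ is uniform on more than $K/2$ targets. So every probe at every context, and every target at $x$, has posterior mean at most $2/K\le1/\eta$. Each such action has greedy probability at most $e$ times its reference mass.

Apply a union bound to the first two events and Markov's inequality to the third. This gives
$$\Pr(\tau_x\le T)\le\frac{Te^{1-\eta}}K\Big(\frac4k+1+2\Big)\le\frac{4e}{22}<\frac12.$$
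If $t\le\tau_x$, then $\pi_t(y_x\mid x)\le e^{1-\eta}\le1/12$, while $\pi_\theta(y_x\mid x)\ge1/3$. By Pinsker's inequality, the loss at $x$ is at least $1/(8\eta)$. The event $\{t\le\tau_x\}$ is independent of $x_t$, so
$$\operatorname{BR}_w(\mathsf G_w,T)\ge\sum_{t\le T}\sum_{x}\frac1K\cdot\frac12\cdot\frac1{8\eta}=\frac T{16\eta}\ge\frac{Ke^\eta}{400\eta}.$$
Dividing by $7K$ proves (4).

**Uniform order.** Subtract 1 from each side of (3). The two resulting functions, and $\sinh(\eta)/\eta-1$, are positive and continuous on $(0,256]$. Each is asymptotic to a positive multiple of $\eta^2$ at 0, so their ratios are bounded on this interval. For $\eta\ge256$, use (4). ∎

### C.5 Proof of Corollary 1

*Proof.* For a prior $w$ of full support, let
$$F_\theta(w)=\operatorname{Reg}_\theta(\mathsf G_w,T)-L\min_j\operatorname{Reg}_\theta(\mathsf A_j,T)-\frac\kappa\eta\log M.$$
Theorem 2 says that $\sum_\theta w(\theta)F_\theta(w)\le0$.

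Gibbs policies have full support, so the finite set of histories possible under $\theta$ does not depend on $w$. On each such history, Bayes' rule has a positive denominator. Hence $F_\theta$ is continuous. It is also bounded uniformly in $w$, since a Gibbs policy with scores in $[0,1]$ has loss at most 2.

Fix $s>0$ and define the prior $\Phi(w)$ by $\Phi(w)(\theta)\propto\exp(F_\theta(w)/s)$. By boundedness, all its coordinates are at least some $c>0$ that does not depend on $w$. So $\Phi$ maps the nonempty compact convex set $\{w:\min_\theta w(\theta)\ge c\}$ continuously into itself. By Brouwer's theorem it has a fixed point $w$. At that point,
$$\max_\theta F_\theta(w)\le s\log\sum_\theta e^{F_\theta(w)/s}=\sum_\theta w(\theta)F_\theta(w)+sH(w)\le s\log|\mathcal M|.$$
Choose $s$ so that the right side is at most $\varepsilon$. ∎

### C.6 Proof of Theorem 3

*Proof.* Choose $n$ with $K=2^n\in(e^\eta/4,e^\eta/2]$, and let $T=K/4$. There is one context, and $\theta\in\{0,1\}^n$. The actions are:

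- targets $j\in\{0,1\}^n$, each with reference mass $e^{-\eta}$ and reward $\mathbf 1\{j=\theta\}$;
- probes $i\in[n]$, each with reference mass $e^{-4\eta}$ and reward $\theta_i$;
- a null action with the remaining mass and reward 0.

Then $3/2\le Z_\theta\le e^\eta$. Playing one probe deterministically costs at most 5. Playing each probe once and then using $\pi_\theta$ costs at most $5n\le8\eta$.

Now take an algorithm with $\pi_t\le e^{2\eta}\pi_{\rm ref}$, and let $\theta$ be uniform. Let $Q$ consist of the target $\theta$ and all probes. Let $\tau$ be the first round with $a_t\in Q$.

Up to and including its action in round $\tau$, the algorithm behaves as it does when fed only zero rewards. That run is independent of $\theta$, so
$$\Pr(\tau\le T)\le T/K+Tne^{-2\eta}\le1/2.$$
By (2), the loss in round $t$ is at least $\eta^{-1}\log(3/2)-\pi_t(Q)$. Moreover, $\mathbb E\sum_{t\le\min(\tau,T)}\pi_t(Q)=\Pr(\tau\le T)$. Summing the losses over $t\le\min(\tau,T)$ shows that the Bayesian regret is at least
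$$\frac{T\log(3/2)}{2\eta}-1=\Omega(e^\eta/\eta).$$
Some instance has regret at least this average. ∎

### C.7 Rewards with More Than Two Values

**Finite alphabets.** Suppose every instance specifies reward laws on a common set of $m\ge2$ points of $[0,1]$. Use these laws in the coupled process. In $W_t$ and in the proof of Lemma 3, replace $h(v_t(a))$ by the entropy of the predictive reward law given $(\mathcal E_{t-1},x_t)$. This entropy is at most $\log m$. In $D_t$, replace $\mathrm{kl}$ by the KL divergence between the two predictive laws, which is at least $2(v_t(a)-u_t(a))^2$.

The proofs of Lemmas 1–3 then carry over with $\kappa=2\phi(\eta)$ and $L=1+\kappa\log_2m$. The only point to check is the first part of the proof of Lemma 4. It uses just Pinsker's inequality and the bound $\kappa f/L\le\min\{1,L-1\}\log2$, and both still hold.

**Unrestricted rewards.** Let $T=n\ge2$ and let $\theta$ be uniform on $\{0,1\}^n$. Context 0 has probability $1/2$, and each context $x\in[n]$ has probability $1/(2n)$. There are two actions with deterministic rewards, and action 0 always pays 0.

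- At $x\in[n]$, action 1 has reference mass $1/2$ and pays $\theta_x$.
- At context 0, action 1 has reference mass $n^{-2}$ and pays $\sum_i2^{-i}\theta_i$.

A competitor follows $\pi_{\rm ref}$ until context 0 appears, plays action 1 there, and then knows $\theta$. Its regret is at most $2+2\eta^{-1}\log n$.

The probability that `PM-GS` ever plays action 1 at context 0 is at most $e^\eta/n$. If it never does, each first visit to a context in $[n]$ has posterior mean $1/2$ and costs at least some $c(\eta)>0$. The expected number of first visits is at least $(1-e^{-1/2})n$. Its regret is thus at least $c(\eta)\big((1-e^{-1/2})n-e^\eta\big)$, and the ratio diverges as $n\to\infty$.

## D Proofs for Section 5

*Proof of Theorem 4.* Let contexts be uniform on $[n]$, let $\mathcal A=\{0,1\}$, and let $\pi_{\rm ref}(1\mid x)=\xi=1/n$. For $\theta\in\{\pm1\}^n$, set $R_\theta(x,0)=1/2$ and $R_\theta(x,1)=(1+\theta_x)/2$. In both models, use the induced BT preferences:
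$$P_\theta(x,1,0)=\tfrac12+\theta_x\gamma_0,\qquad\gamma_0=\sigma(1/2)-\tfrac12>0.122.$$

**Reduction to a common loss.** With two actions,
$$P_\theta(x,\mu,\mu')=\tfrac12+\theta_x\gamma_0\big(\mu(1)-\mu'(1)\big).$$
So the GP loss equals the RF loss for a reward gap of $\theta_x\gamma_0$. Put $\gamma=\gamma_0$ for GP and $\gamma=1/2$ for BT. Define distributions $q_\pm$ by
$$q_\pm(1)=\frac{\xi e^{\pm\eta\gamma}}{Z_\pm},\qquad Z_\pm=1-\xi+\xi e^{\pm\eta\gamma}.$$
In both models, the policy induced by $\theta$ at $x$ is $q_{\theta_x}$, and the loss of $\mu$ is $\eta^{-1}\mathrm{KL}(\mu\|q_{\theta_x})$.

**Passive algorithms.** For every $\mu$,
$$\frac12\sum_\pm\mathrm{KL}(\mu\|q_\pm)=\mathrm{KL}(\mu\|\pi_{\rm ref})+\frac12\log(Z_+Z_-)\ge\frac12\log\big(1+2\xi(1-\xi)(\cosh(\eta\gamma)-1)\big)\ge\frac{\xi\eta^2\gamma^2}8.$$
In any round, a passive algorithm compares two distinct actions at a given $x$ with probability at most $(e^\eta+1)\xi/n\le4/n^2$. So if $t-1\le n^2/8$, then with probability at least $1/2$ no such comparison has occurred at $x$ before round $t$.

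On that event, $\theta_x$ is still uniform given the history, so the conditional expected loss at $x$ is at least $\xi\eta\gamma^2/8$. There are at least $n^2/8$ such rounds. Averaging over $x$, the Bayesian regret is at least $\eta\gamma^2n/128$.

**UCB rules.** We have $U_t(x,a,a)=0$ and $U_t(x,a,1-a)>0$. Both rules therefore compare the two distinct actions in every round. The likelihood factorizes over contexts, so the estimate of $\theta_x$ is a majority vote of the comparisons made at $x$.

By Hoeffding's inequality, a vote of $m$ comparisons is wrong or tied with probability at most $e^{-2m\gamma_0^2}$. The expected number of visits to $x$ with a wrong estimate is thus at most $\sum_{m\ge0}e^{-2m\gamma_0^2}\le1+1/(2\gamma_0^2)\le35$.

A visit with the correct estimate costs nothing. Since $Z_-\le1\le Z_+$, any other visit costs at most
$$\frac{\mathrm{KL}(q_+\|q_-)+\mathrm{KL}(q_-\|q_+)}{\eta}=2\gamma\big(q_+(1)-q_-(1)\big)\le4\gamma\xi\sinh(\eta\gamma)\le2\xi\eta.$$
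The total expected regret is at most $35n\cdot2\xi\eta=70\eta$. ∎

## E Auxiliary Lemma

**Lemma 4 (Scalar Inequality).** *Let $(L,\kappa)$ be either pair in (5). For all $u,v\in[0,1]$ and $0\le f\le h(v)$,*
$$e^{\eta(v-u)+\kappa f/L}-1-\eta(v-u)\le\kappa\big(f+\mathrm{kl}(v,u)\big).$$

*Proof.* Put $\Delta=v-u$, $z=\eta\Delta$ and $y=\kappa f/L$. The claim is equivalent to
$$\phi(z+y)\le(L-1)y+\kappa\,\mathrm{kl}(v,u).\tag{8}$$
Recall that $\mathrm{kl}(v,u)\ge2\Delta^2$.

**First pair.** Here $0\le y\le\min\{1,L-1\}\log2$. In particular $e^y\le2$, $\phi(y)\le\frac23y^2$ and $e^y-1\le\frac32y$. The function $\phi(s)/s^2$ is increasing, so $\phi(z)\le\phi(\eta)\Delta^2$ and $z^2\le2\phi(\eta)\Delta^2$. Using $\frac32|z|y\le z^2+\frac9{16}y^2$, we obtain
$$\begin{aligned}\phi(z+y)&=e^y\phi(z)+\phi(y)+z(e^y-1)\\&\le4\phi(\eta)\Delta^2+\tfrac{59}{48}y^2\\&\le2\kappa\Delta^2+(L-1)y.\end{aligned}$$
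The last step uses $\frac{59}{48}\log2<1$. This proves (8).

**Second pair.** Let $\Lambda=\log\eta\ge8\log2$, so that $\kappa/L=\eta/\Lambda$ and $y\le\eta/8$. Since $\Lambda v+h(v)\le\log(1+e^\Lambda)\le\Lambda+1/\eta$,
$$z+y\le\frac\eta\Lambda\big(\Lambda v+h(v)\big)-\eta u\le\eta+1-\eta u.\tag{9}$$

Suppose first that $u\le\eta^{-1/2}$ and $v\ge1/2$. Then $z\ge0$ and
$$\mathrm{kl}(v,u)\ge v\log(1/u)-h(v)\ge\Lambda/4-\log2\ge\Lambda/8.$$
By (9), $\phi(z+y)\le e^{\eta+1}\le3e^\eta=\kappa\Lambda/8$. This proves (8) in this case.

Otherwise we have $z+y\le m:=\eta+1-\sqrt\eta$. This follows from (9) if $u>\eta^{-1/2}$, and from $z+y\le5\eta/8$ if $v<1/2$. By Taylor's theorem,
$$\phi(z+y)\le\tfrac12e^m(z+y)^2\le e^m\big(\eta^2\Delta^2+\eta y\big).$$
The function $\eta^2(\log\eta)\,e^{1-\sqrt\eta}$ is below 1 at $\eta=256$ and decreases from there on. Hence $e^m\eta^2\le e^\eta/\Lambda\le2\kappa$ and $e^m\eta\le e^\eta/\eta\le L-1$. This gives (8). ∎
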